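# Rank First, Prune Later: Transfer Rates Beyond the Strong Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised transfer, a learner uses labeled samples from a source $P$ and a target $Q$ to predict under $Q$. The best general guarantee we know of, due to Hanneke and Kpotufe, is the *strong modulus of transfer*, evaluated at the rates at which each sample learns the whole hypothesis class. It requires confidence sets that attain those rates.

We give a procedure with a faster rate, expressed through a *ranked modulus*. The target sample pays only for the hypotheses that the source ranks at least as high as a good target predictor. No confidence sets are needed, the two tasks may have different losses, and there is no additive term for adaptation.

The new bound can be zero while the strong modulus is a constant. For finite classes it has an explicit form with a matching lower bound. In Gaussian linear regression it gains up to a factor of the dimension, and for a shared parameter it is minimax for every pair of covariances. In nonparametric regression it adapts to the strong modulus and to unknown smoothness at once, including cases where the required confidence sets do not exist.

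## 1 Introduction

*Supervised transfer* asks how well one can predict under $Q$ from $n_Q$ target examples and $n_P$ source examples, when the relation between $P$ and $Q$ is unknown. Hanneke and Kpotufe (2024), henceforth HK, showed that the two samples can be worth more together than either is alone. Target data discard predictors that rely on spurious features, and source data choose among those that remain. Their main theorem gives the adaptive rate $\delta(\epsilon_Q,\epsilon_P)$. Here $\delta$ is the strong modulus, and $\epsilon_\mu$ is the level of a confidence set built from the $\mu$-sample alone.

To see what this rate misses, suppose there are $M$ features, of which one is relevant, one is spurious, and the rest are useless under both distributions. A target confidence set says nothing until $n_Q\approx\log M$. Yet the source can remove the useless features, after which a constant number of target examples settles the matter. The obstacle to a general result is that the learner does not know how far the source can be trusted. Choosing this by ordinary validation adds an error depending on $n_Q$, which can be far larger than the rate we hope to keep.

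We show that this choice can be made with no additive error.

**Formal Overview of Results.** We use the source only to rank the class $\mathcal H$, by default according to empirical source risk. Let $V(h_0)$ be the set of hypotheses ranked at least as high as $h_0$.

• Our *main result* (Theorem 1) is that one procedure achieves, for every $h_0$,
$$\mathcal E_Q(\hat h)\le\sup\{\mathcal E_Q(h):h\in V(h_0),\ \mathcal E_Q(h)\le K\epsilon\}.$$
Here $K$ is a universal constant and $\epsilon$ is the rate at which the target sample learns $V(h_0)$. The learner knows neither $h_0$ nor $\epsilon$, and $h_0$ may depend on the source sample.

• This *sharpens the strong modulus rate* (Corollary 1). Each of $\epsilon_Q,\epsilon_P$ can be replaced by the rate over a subclass that the other sample leaves.

• The *gains are strict* in three standard settings. For finite classes, the bound counts the bad hypotheses at each pair of risk levels, whereas $\delta$ only records whether one exists (Theorem 2). For linear regression with a shared parameter, $d$ times the top eigenvalue of $\Sigma_Q(n_Q\Sigma_Q+n_P\Sigma_P)^{-1}$ is replaced by its trace (Theorem 3). For nonparametric regression, HK ask what can be done when good confidence sets are unavailable. Theorem 4 shows that the strong modulus remains attainable at the usual estimation rates.

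• *Lower bounds* match the first two of these results (Theorem 5).

**Other Related Works.** Our candidates minimize source risk under a constraint on target risk, as in Hanneke and Kpotufe (2019). Deng and Kpotufe (2025) solve such programs efficiently, and Kalan et al. (2025) extend the approach to Neyman–Pearson classification. In these works the slack is set by the complexity of the whole class. Hanneke, Kpotufe and Mahdaviyeh (2023) adapt over a hierarchy of VC classes, with a rate that is the smaller of a source term and a target term.

The idea that side information can reduce complexity is old. It underlies data-dependent hierarchies (Shawe-Taylor et al., 1998) and hypothesis transfer (Kuzborskij and Orabona, 2017). Recently, Wegel et al. (2026) bound the target's cost through covering numbers of a Pareto front of source risks. Kostin et al. (2026) select among source-trained invariant predictors using target margins. Zhou and Yang (2025) find gains from combining samples under particular nonparametric designs.

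The last step of our procedure is a variant of Lepski's method (Lepski, 1990) and of the robust validation of Hanneke and Kpotufe (2019). The step we believe to be new is the first, in which two target folds calibrate each other's constraint levels. Other borrowed tools are credited where they appear.

## 2 Preliminaries

### 2.1 Basic Definitions

We follow the notation of HK. For a nonnegative loss, write $\ell_h=\ell(h(X),Y)$ and $R_\mu(h)=\mathbb E_\mu\ell_h<\infty$. Let
$$\mathcal E_\mu(h;\mathcal H_0)=R_\mu(h)-\inf_{\mathcal H_0}R_\mu,\qquad \mathcal E_\mu(h)=\mathcal E_\mu(h;\mathcal H),\qquad \mathcal H_\mu(\epsilon)=\{h\in\mathcal H:\mathcal E_\mu(h)\le\epsilon\}.$$
The losses under $P$ and $Q$ may differ. The empirical risk on a sample $S$ is $\hat R_S$. We fix $0<\tau\le1/10$, and write $L=\log(1/\tau)$ and $n_Q=3m$ with $m\ge1$. The letters $C,c$ denote universal constants that may change between uses. Measurability is assumed throughout.

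A loss with values in $[0,1]$ satisfies the *Bernstein Class Condition* (BCC) with parameters $C_\mu\ge1$ and $\beta_\mu\in[0,1]$ if
$$\mathbb E_\mu(\ell_h-\ell_{h'})^2\le C_\mu\max\{\mathcal E_\mu(h),\mathcal E_\mu(h')\}^{\beta_\mu}\quad\text{for all }h,h'\in\mathcal H.$$
This always holds with parameters $(1,0)$. Put $\psi_\mu(u)=(C_\mu u)^{1/(2-\beta_\mu)}$. For $a,u\ge0$ and $0<\theta\le1$,
$$\sqrt{C_\mu a^{\beta_\mu}u}\le\max\Big\{\psi_\mu(u),\sqrt{a\,\psi_\mu(u)}\Big\}\le\theta a+\psi_\mu(u)/\theta.\tag{1}$$
Also, $\psi_\mu(ku)\le k\psi_\mu(u)$ for $k\ge1$, and $u\le\psi_\mu(u)$ whenever $\psi_\mu(u)\le1$.

By *Gaussian linear regression* we mean linear predictors on $\mathbb R^d$ with squared loss, where $X\sim\mathcal N(0,\Sigma_\mu)$ and $Y=w_\mu^\top X+\xi$. The noise $\xi\sim\mathcal N(0,1)$ is independent of $X$, and $\Sigma_Q$ is invertible.

### 2.2 Strong and Ranked Moduli of Transfer

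**The Strong Modulus.** HK define the strong modulus and the pivot as
$$\delta(\epsilon_1,\epsilon_2)=\sup\{\mathcal E_Q(h):h\in\mathcal H_Q(\epsilon_1),\ \mathcal E_P(h;\mathcal H_Q(\epsilon_1))\le\epsilon_2\},\qquad \varepsilon_{P,Q}=\lim_{\epsilon\to0}\inf_{\mathcal H_P(\epsilon)}\mathcal E_Q.$$
They show that $\delta$ is nondecreasing in both arguments. We write $\varepsilon_{Q,P}$ for the pivot with the roles of $P$ and $Q$ exchanged.

A *strong confidence set* at level $\epsilon$ is a random set that, with probability at least $1-\tau$, contains $\mathcal H_\mu(\epsilon/C')$ and is contained in $\mathcal H_\mu(\epsilon)$, for a given $C'>1$. Given such sets, Theorem 3 of HK attains $\delta(\epsilon_Q,\epsilon_P)$ if $\epsilon_Q>\varepsilon_{P,Q}$ or if the source and target sets meet. Otherwise it attains $C^\flat\delta(\epsilon_Q/C^\sharp,\tilde\epsilon_P)$. Here $C^\flat,C^\sharp>1$ are parameters of two nested target sets, and $\tilde\epsilon_P$ is the rate of source empirical risk minimization (ERM) over the smaller one.

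**The Ranked Modulus.** A *source score* is any function $\phi:\mathcal H\to[0,\infty)$ independent of the target sample. A *target score* is any function $F_S:\mathcal H\to[0,\infty)$ computed from a sample $S$ of size $m$. The *default scores* are the two empirical risks.

We assume that $\phi$ attains its minimum wherever we minimize it. This holds for the 0-1 loss, for finite classes, and almost surely in Gaussian linear regression. It can always be arranged by rounding $\phi$ up to a grid.

**Definition 1 (Ranked Modulus).** For $h_0\in\mathcal H$ and $\epsilon\ge\mathcal E_Q(h_0)$, let
$$V(h_0)=\{h\in\mathcal H:\phi(h)\le\phi(h_0)\},\qquad \delta_\phi(\epsilon;h_0)=\sup\{\mathcal E_Q(h):h\in V(h_0)\cap\mathcal H_Q(\epsilon)\}.$$

**Definition 2 (Local Rate).** Fix $\phi$. A number $\epsilon\ge\mathcal E_Q(h_0)$ is a *local rate at $h_0$* if, with probability at least $1-\tau$ over $S\sim Q^m$,
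$$F_S(h_0)\le\hat R_S(h_0)+\epsilon\quad\text{and}\quad\mathcal E_Q(h)\le4\max\{\epsilon,\ F_S(h)-\hat R_S(h_0)\}\ \ \text{for all }h\in V(h_0).\tag{2}$$

Any number above a local rate is again a local rate. For the default target score the first condition is automatic. The second is the one-sided inequality in the usual analysis of ERM, restricted to $V(h_0)$. Local rates enter only the analysis.

## 3 Rates in Terms of the Ranked Modulus

### 3.1 Pairwise Comparisons

In place of confidence sets, we need only compare fixed pairs of hypotheses.

**Definition 3 (Referee).** A *referee* consists of a mesh $\gamma>0$ and rules $D_0,\dots,D_J$, where $J$ is the least nonnegative integer with $2^J\gamma\ge181$. Each rule returns one of two given hypotheses, and the rules share a test sample of $m$ target points. The referee has *resolution* $\sigma$, a positive integer multiple of $\gamma$, if the following hold.

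(R1) For all $h\in\mathcal H_Q(8)$, $h'\in\mathcal H$ and integers $k\ge1$,
$$\mathbb P_{S\sim Q^m}\big(\hat R_S(h)-\hat R_S(h')>2\mathcal E_Q(h)+k\sigma\big)\le2^{-k}\tau\gamma/\sigma.$$

(R2) For any fixed $g_{J+1},f_J,\dots,f_0\in\mathcal H$, define $g_j=D_j(g_{j+1},f_j)$. With probability at least $1-\tau$, for all $j$,
$$\mathcal E_Q(g_j)\le\min\big\{\mathcal E_Q(g_{j+1}),\ 2\mathcal E_Q(f_j)+\max\{\sigma,2^j\gamma\}\big\}.$$

**Proposition 1.** *Referees with the following resolutions exist.*

*(a) Under BCC with known parameters, $\sigma=C\psi_Q(L/m)$. In particular, $\sigma=C\sqrt{L/m}$ for every class and every loss in $[0,1]$.*

*(b) Under BCC with unknown parameters, $\sigma\le C\psi_Q(\log(m/\tau)/m)$.*

*(c) In Gaussian linear regression with $m\ge CL$, $\sigma=CL/m$.*

The proof is in Appendix A. None of these resolutions depends on the complexity of $\mathcal H$.

### 3.2 Adaptive Rates

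Call a level $t$ *feasible* for $S$ if some $h$ has $F_S(h)\le t$. For such $t$ choose
$$h_S(t)\in\operatorname{argmin}\{\phi(h):F_S(h)\le t\},\qquad\text{and let}\quad h_\infty\in\operatorname{argmin}_{\mathcal H}\phi.$$

**Algorithm 1.** Split the target sample into three folds of size $m$: $A$, $B$, and the referee's test sample.

1. Among $t,u\in\gamma\mathbb Z$ feasible for $A$ and $B$ respectively, let $(\hat t,\hat u)$ minimize
$$\Psi(t,u)=\hat R_A(h_B(u))+\big|t-\hat R_A(h_B(u))\big|+\hat R_B(h_A(t))+\big|u-\hat R_B(h_A(t))\big|.$$
2. Set $g_{J+1}=h_\infty$. For $j=J,\dots,0$, set $f_j=h_A(\hat t+2^j\gamma)$ and $g_j=D_j(g_{j+1},f_j)$. Return $\hat h=g_0$.

The minimum exists because $\Psi(t,u)\ge t+u$ and feasible levels are nonnegative.

The ideal level on fold $A$ is about $\hat R_A(h_0)$, which is unknown. A good predictor trained on $B$ can stand in for $h_0$, but training it requires the ideal level on $B$. Step 1 finds both levels together.

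**Theorem 1.** *Suppose the referee has resolution $\sigma$, and let $K=5000$. The following hold conditionally on $\phi$.*

*(i) With probability at least $1-\tau$, $\mathcal E_Q(\hat h)\le\mathcal E_Q(h_\infty)$.*

*(ii) For any $h_0\in\mathcal H$ and any local rate $\epsilon\in[\sigma,1]$ at $h_0$, with probability at least $1-6\tau$,*
$$\mathcal E_Q(\hat h)\le\delta_\phi(K\epsilon;h_0).$$
*If the target loss lies in $[0,1]$, the restriction $\epsilon\le1$ can be dropped.*

*Proof.* The hypotheses $h_\infty,f_J,\dots,f_0$ are independent of the test sample, so (R2) applies and gives (i). If the loss lies in $[0,1]$ and $\epsilon>1$, then $h_\infty\in V(h_0)\cap\mathcal H_Q(K\epsilon)$, and (ii) follows from (i).

Now let $\sigma\le\epsilon\le1$, and write $z_A=\hat R_A(h_0)$ and $z_B=\hat R_B(h_0)$.

*Levels above $z_A$.* If (2) holds for $A$, then $h_0$ meets the constraint at every level $t\ge z_A+\epsilon$. Therefore
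$$h_A(t)\in V(h_0)\quad\text{and}\quad\mathcal E_Q(h_A(t))\le4(t-z_A)\qquad\text{for all }t\ge z_A+\epsilon.\tag{3}$$
Let $t_0$ be the least grid point with $t_0\ge z_A+\epsilon$. Then $t_0-z_A\in[\epsilon,2\epsilon]$, so $\mathcal E_Q(h_A(t_0))\le8\epsilon$. Condition on $A$ and apply (R1) with $k=1$. Except with probability $\tau/2$,
$$\hat R_B(h_A(t_0))-z_B\le17\epsilon.\tag{4}$$

*All levels.* Condition on $A$ again. For each feasible grid point $t$, apply (R1) to $h=h_0$ and $h'=h_A(t)$, with
$$k=4+\lfloor|t-z_A|/(4\sigma)\rfloor.$$
At most $8\sigma/\gamma$ grid points share a value of $k$. The total failure probability is thus at most $8\tau\sum_{k\ge4}2^{-k}=\tau$. Outside this event,
$$\hat R_B(h_A(t))-z_B\ge-6\epsilon-|t-z_A|/4\qquad\text{for all feasible }t\in\gamma\mathbb Z.\tag{5}$$

The same statements hold with $A$ and $B$ exchanged, with a grid point $u_0$ in place of $t_0$. All of them hold together with (R2) with probability at least $1-2(\tau+\tau/2+\tau)-\tau=1-6\tau$. We work on this event.

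*Step 1 locates $z_A$.* Put
$$s=t-z_A,\quad s'=u-z_B,\quad a=\hat R_A(h_B(u))-z_A,\quad a'=\hat R_B(h_A(t))-z_B.$$
Then
$$\Psi(t,u)-z_A-z_B=\max\{s,2a-s\}+\max\{s',2a'-s'\}.$$
By (4), this is at most $66\epsilon$ at $(t_0,u_0)$.

If $y\ge0$ and $a\ge-y$, then $\max\{s,2a-s\}\ge|s|-2y$. So by (5), at every feasible pair of grid points,
$$\Psi(t,u)-z_A-z_B\ge\Big(|s|-12\epsilon-\frac{|s'|}2\Big)+\Big(|s'|-12\epsilon-\frac{|s|}2\Big)\ge\frac{|s|}2-24\epsilon.$$
Comparing the two bounds at the minimizer gives $|\hat t-z_A|\le180\epsilon$.

*Step 2 reaches the ranked modulus.* Let $i$ be the least index with $2^i\gamma\ge181\epsilon$. Since $\gamma\le\epsilon\le1$, we have $1\le i\le J$ and $2^i\gamma<362\epsilon$.

For all $j\ge i$ we have $\hat t+2^j\gamma\ge z_A+\epsilon$, so $f_j\in V(h_0)$ by (3). Also $h_\infty\in V(h_0)$. Since $g_i$ is one of these hypotheses, $g_i\in V(h_0)$. Moreover, (R2) and (3) give
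$$\mathcal E_Q(g_i)\le2\mathcal E_Q(f_i)+362\epsilon\le8(180+362)\epsilon+362\epsilon\le K\epsilon.$$
Hence $\mathcal E_Q(g_i)\le\delta_\phi(K\epsilon;h_0)$. By (R2), the remaining comparisons do not increase the excess risk. ∎

### 3.3 Relation to the Strong Modulus Rate

For $\mathcal G\subset\mathcal H$, let $\epsilon_\mu(\mathcal G)>0$ be any number such that, with probability at least $1-\tau$,
$$\mathcal E_\mu(h)\le2\big(\hat R_S(h)-\hat R_S(h')\big)+3\mathcal E_\mu(h')+\epsilon_\mu(\mathcal G)\qquad\text{for all }h,h'\in\mathcal G.\tag{6}$$
Here $S$ has $n=n_P$ points if $\mu=P$, and $n=m$ points if $\mu=Q$.

For example, consider binary classification where $\mathcal G$ has VC dimension at most $d\ge1$. With probability at least $1-\tau$, we have $\sup_{\mathcal G}|\hat R_S-R_\mu|\le C\sqrt{(d+L)/n}$ (Talagrand, 1994). With the same probability, each risk difference is estimated to within $C\sqrt{\mu(h\ne h')\alpha}+C\alpha$, where $\alpha=(d\log(e+n/d)+L)/n$ (HK, Lemma 2). Using (1) in the second case, we may take
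$$\epsilon_\mu(\mathcal G)=C\sqrt{(d+L)/n}\qquad\text{or}\qquad\epsilon_\mu(\mathcal G)=C\psi_\mu(\alpha).$$
For $\mathcal G=\mathcal H$, these are the levels of the confidence sets in HK. Up to constants, they are at least the resolutions in Proposition 1(a) and (b) respectively.

**Corollary 1 (Localizing Both Arguments of the Strong Modulus).** *Use the default scores, with a target loss in $[0,1]$. Put*
$$\mathcal G=\mathcal H_P\big(3\varepsilon_{Q,P}+\epsilon_P(\mathcal H)\big),\qquad\epsilon_1=4K^2\max\{\sigma,\epsilon_Q(\mathcal G)\}.$$
*Let $\epsilon_2>0$ be such that, with probability at least $1-\tau$, every source ERM over $\mathcal H_Q(\epsilon_1)$ has $\mathcal E_P(\,\cdot\,;\mathcal H_Q(\epsilon_1))\le\epsilon_2$. Then, with probability at least $1-8\tau$,*
$$\mathcal E_Q(\hat h)\le\delta(\epsilon_1,\epsilon_2).$$

*Proof.* Condition on a source sample for which both (6) on $\mathcal H$ and the event defining $\epsilon_2$ hold. Write $\epsilon_0=\max\{\sigma,\epsilon_Q(\mathcal G)\}$. Let $h_1$ and $h_2$ be source ERMs over $\mathcal H_Q(\epsilon_0)$ and $\mathcal H_Q(\epsilon_1)$.

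For $h\in V(h_1)$, take the infimum over $h'\in\mathcal H_Q(\epsilon_0)$ in (6) under $P$. This gives $h\in\mathcal G$, so $V(h_2)\subset V(h_1)\subset\mathcal G$. By (6) under $Q$, the number $2\max\{\epsilon_0,\mathcal E_Q(h_i)\}$ is then a local rate at $h_i$, for $i=1,2$.

Let $\Delta=\delta(\epsilon_1,\epsilon_2)$. If $\Delta\ge2K\epsilon_0$, Theorem 1 at $h_1$ gives $\mathcal E_Q(\hat h)\le2K\epsilon_0\le\Delta$.

Suppose instead that $\Delta<2K\epsilon_0$. Every member of $V(h_2)\cap\mathcal H_Q(\epsilon_1)$ is a source ERM over $\mathcal H_Q(\epsilon_1)$, so $\delta_\phi(\epsilon_1;h_2)\le\Delta$. In particular $\mathcal E_Q(h_2)<2K\epsilon_0$, so $4K\epsilon_0=\epsilon_1/K$ is a local rate at $h_2$. Apply Theorem 1 there. ∎

**Remark 1.** One may always take $\epsilon_Q(\mathcal G)=\epsilon_Q(\mathcal H)$. If $\epsilon_1>\varepsilon_{P,Q}$, then $\inf_{\mathcal H_Q(\epsilon_1)}\mathcal E_P=0$, and (6) allows $\epsilon_2=\epsilon_P(\mathcal H_Q(\epsilon_1))$ or $\epsilon_2=\epsilon_P(\mathcal H)$. The coarsest choices recover the rate $\delta(\epsilon_Q,\epsilon_P)$ of HK, up to constants in its arguments. Below the pivot, the same formula holds with no factor in front of $\delta$.

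If confidence sets are available, one can also run the procedure of HK on separate data and rank its output strictly first. By Theorem 1(i), Algorithm 1 then inherits their guarantee.

## 4 The Gap Between Ranked and Strong Moduli

### 4.1 Finite Classes

**Definition 4 (Counting Modulus).** For finite $\mathcal H$, let $\Lambda_\tau(k_Q,k_P)$ be the least $r\ge0$ such that
$$\sum_{h\notin\mathcal H_Q(r)}\exp\Big(-k_Q\,\mathcal E_Q(h)^2-k_P\big[\mathcal E_P(h;\mathcal H_Q(r))\big]_+^2\Big)\le\tau.\tag{7}$$

We always have
$$\Lambda_\tau(k_Q,k_P)\le\delta(\epsilon_1,\epsilon_2),\qquad\epsilon_1=\sqrt{\log(|\mathcal H|/\tau)/k_Q},\quad\epsilon_2=\sqrt{\log(|\mathcal H|/\tau)/k_P}.$$
Indeed, at $r=\delta(\epsilon_1,\epsilon_2)$ the set $\mathcal H_Q(r)$ contains a minimizer of $R_P$ over $\mathcal H_Q(\epsilon_1)$. Each $h\notin\mathcal H_Q(r)$ therefore has $\mathcal E_Q(h)>\epsilon_1$ or $\mathcal E_P(h;\mathcal H_Q(r))>\epsilon_2$, and contributes at most $\tau/|\mathcal H|$.

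**Theorem 2.** *Let $\mathcal H$ be finite and the losses lie in $[0,1]$. Use the default scores and the referee with $\sigma=C\sqrt{L/m}$. With probability at least $1-7\tau$,*
$$\mathcal E_Q(\hat h)\le K\,\Lambda_\tau(c\,n_Q,c\,n_P).$$

*Proof.* Take $c\le1/48$, and let $r=\Lambda_\tau(cn_Q,cn_P)$. Let $h_0$ minimize $R_P$ over $\mathcal H_Q(r)$. Write $a_h=\mathcal E_Q(h)$ and $b_h=[R_P(h)-R_P(h_0)]_+$.

Hoeffding's inequality gives $\mathbb P(h\in V(h_0))\le e^{-n_Pb_h^2/2}$. The squares of the terms in (7) sum to at most $\tau^2$. So by Markov's inequality, with probability at least $1-\tau$ over the source sample,
$$\sum_{h\in V(h_0):\,a_h>r}e^{-2cn_Qa_h^2}\le\tau.\tag{8}$$

Fix such a sample and let $\epsilon=\max\{r,\sigma\}$. A hypothesis violates (2) only if $a_h>4\epsilon$ and $\hat R_S(h)-\hat R_S(h_0)<a_h/4$. This difference then has mean at least $3a_h/4$, so the violation has probability at most $e^{-ma_h^2/8}\le e^{-2cn_Qa_h^2}$. By (8), $\epsilon$ is a local rate at $h_0$.

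If $r\ge\sigma$, Theorem 1 gives the bound $Kr$. Suppose $r<\sigma$. Every $h$ in (8) has $a_h\ge\sqrt{L/(2cn_Q)}$, which exceeds $K\sigma$ for small enough $c$. Hence $\delta_\phi(K\sigma;h_0)\le r$, and Theorem 1 gives the bound $r$. ∎

**Example 1 (One Spurious Feature Among Many).** Let $\mathcal X=\{\pm1\}^M$ and $h_i(x)=x_i$, with the 0-1 loss. Let $Q_X$ be uniform, and let $P_X$ be uniform on $\{x_1=x_2\}$. Under both distributions, $Y$ is $X_1$ flipped independently with probability $1/4$.

At $r=0$, the sum in (7) is $e^{-k_Q/16}\big(1+(M-2)e^{-k_P/16}\big)$. So our bound is $0$ as soon as $n_Q\ge CL$ and $n_P\ge C\log M$.

In contrast, $\delta(\epsilon_Q,\epsilon_P)=1/4$ unless $\epsilon_Q<1/4$. A strong confidence set at such a level identifies the relevant coordinate from target data alone. Averaged over the choice of that coordinate, $n_Q$ binary labels allow this with probability at most $2^{n_Q}/M$. The bound of HK therefore stays at $1/4$ until $n_Q\ge\log_2M-1$, however large $n_P$ is.

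### 4.2 Linear Regression

HK show that for convex classes and convex losses, $\delta$ expresses no gain over using the better sample alone. The ranked modulus does express such gains. For $\lambda\in[0,1]$, define
$$M_\lambda=n_Q\Sigma_Q+\lambda n_P\Sigma_P,\qquad T_\lambda=\Sigma_Q^{1/2}M_\lambda^{-1}\Sigma_Q^{1/2},\qquad b_\lambda=\min_w\Big\{\mathcal E_Q(w)+\frac{\lambda n_P}{n_Q}\mathcal E_P(w)\Big\}.$$

**Theorem 3.** *In Gaussian linear regression with $n_P,n_Q\ge C(d+L)$, use the default scores and the referee of Proposition 1(c). With probability at least $1-7\tau$,*
$$\mathcal E_Q(\hat h)\le C\min_{\lambda\in[0,1]}\big\{b_\lambda+\operatorname{tr}T_\lambda+L\|T_\lambda\|_{\rm op}\big\}.$$

The proof is in Appendix B. The right side is a bias–variance trade-off over source weights, in the spirit of Ben-David et al. (2010). For fixed $\tau$, the endpoints $\lambda\in\{0,1\}$ already give the rate of HK and of Deng and Kpotufe (2025), namely
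$$\min\Big\{\frac d{n_Q},\ \lambda_{\max}(\Sigma_P^{-1}\Sigma_Q)\frac d{n_P}+\mathcal E_Q(w_P)\Big\}.$$
When $w_P=w_Q$, their rate is of order $d\|T_1\|_{\rm op}$ and ours is of order $\operatorname{tr}T_1$. Pooled least squares also attains the trace in that case, but has no protection when $w_P\ne w_Q$.

**Example 2 (One Missing Direction).** Let $w_P=w_Q$, $\Sigma_Q=I_d$ and $\Sigma_P=\operatorname{diag}(1,\dots,1,0)$. The strong modulus rate is $d/n_Q$ for every $n_P$. Theorem 3 gives order $1/n_Q+d/(n_P+n_Q)$.

### 4.3 Nonparametric Regression

Let $Y\in[0,1]$, with squared loss. Let $\mathcal H$ be any class of $[0,1]$-valued functions containing the regression functions $\eta_P$ and $\eta_Q$. The marginals are arbitrary and unknown.

Fix $[0,1]$-valued functions $q_1,q_2,\dots$ and numbers $L_i$ with $\sum_ie^{-L_i}\le1$. For a sample $S$ of size $n$, define
$$\rho_n(h)=\inf_i\Big\{\|h-q_i\|_\infty^2+\frac{L_i+L}n\Big\},\qquad F_S(h)=\inf_i\Big\{\hat R_S(q_i)+\|h-q_i\|_\infty^2+\frac{10(L_i+L)}n\Big\}.$$
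The first is an index of resolvability in the sense of Barron and Cover (1991). We use the second, rounded up to a multiple of $1/n$, as the score for both source and target. BCC holds with parameters $(16,1)$, and we use the referee of Proposition 1(a).

**Theorem 4.** *For every $h_0\in\mathcal H$, with probability at least $1-7\tau$,*
$$\mathcal E_Q(\hat h)\le\delta\Big(C\big[\mathcal E_Q(h_0)+\rho_{n_Q}(h_0)\big],\ C\big[\mathcal E_P(h_0)+\rho_{n_P}(h_0)\big]\Big).$$

The proof is in Appendix B. A Hölder ball of smoothness $s$ on $[0,1]^p$ has a sup-norm $2^{-k}$-net of log-cardinality $O(2^{kp/s})$ (Kolmogorov and Tikhomirov, 1959). Let the $q_i$ list these nets for all rational $s>0$, integer radii and $k\ge1$. Let $L_i$ be the log-cardinality of the net, plus $k$, plus a constant depending on the ball. Then $\rho_n(h_0)=O(n^{-2s/(2s+p)}+L/n)$ on each ball, with no knowledge of $s$.

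**Example 3 (No Useful Confidence Set Exists).** Let $\mathcal H$ consist of the $[0,1]$-valued Hölder functions on $[0,1]^2$, of any smoothness, that depend on one coordinate. Let $Q_X$ be uniform on the square and $P_X$ uniform on its diagonal. Let $Y\in\{0,1\}$ have conditional mean $g(x_1)$, where $g$ is nonconstant, takes values in $[1/4,3/4]$, and has rational smoothness $s$.

Functions of $x_2$ have $\mathcal E_Q\ge\operatorname{Var}g(X_1)$, while functions of $x_1$ have $\mathcal E_Q=\mathcal E_P$. So $\delta(\epsilon_1,\epsilon_2)\le\epsilon_2$ for $\epsilon_1<\operatorname{Var}g(X_1)$. With univariate nets on each coordinate and fixed $\tau$, Theorem 4 gives $O(n_P^{-2s/(2s+1)})$ once $n_Q$ exceeds a constant depending on $g$.

Confidence sets fail here for a classical reason (Juditsky and Lambert-Lacroix, 2003; Robins and van der Vaart, 2006). Take a smooth bump $b$ supported in $[0,1]$, with $|b|\le1/4$ and $v=\int b^2>0$. Add $\sum_{j=0}^{N-1}\omega_jb(Nx_1-j)$ to $g$, with independent uniform signs $\omega_j$. The result is at squared distance $v$ from $g(x_1)$ under both marginals. The law of the sample changes only on the event that two points fall under the same bump, whose probability vanishes as $N\to\infty$.

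Consider any set that covers each possible regression function with probability at least $1-\tau$. Under $g$, it must then contain a function of excess risk at least $v$, with probability at least $1-\tau$. Thus $\epsilon_P,\epsilon_Q\ge v$, and $\delta(\epsilon_Q,\epsilon_P)\ge v$ at all sample sizes.

## 5 Lower Bounds for the Ranked Modulus

The lower bounds of HK concern the worst problem with a given strong modulus, so they leave room for the gains above. We now show that Theorems 2 and 3 are tight over finer classes of problems.

**Theorem 5.**

*(i) **Every counting modulus.** Take any transfer problem with finite $\mathcal H$ and all source and target excess risks at most $1/4$. Let $\Lambda$ be its counting modulus. There exist a finite class, a $\{0,1\}$-valued loss, and a family of source–target pairs whose counting moduli are at most $\Lambda$ at all arguments, with the following property. For every learner, possibly improper, some pair in the family has*
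$$\mathbb P\big(\mathcal E_Q(\hat h)\ge\Lambda_\tau(11n_Q,11n_P)\big)\ge\tau/8.$$

*(ii) **Every pair of covariances.** In the setting of Theorem 3, fix $\Sigma_P$ and $\Sigma_Q$. For every learner, possibly improper, there is a common parameter $w_P=w_Q$ for which*
$$\mathbb P\big(\mathcal E_Q(\hat h)\ge\tfrac16\operatorname{tr}T_1\big)\ge\tfrac1{24}.$$

The proof is in Appendix C. Part (i) imposes no regularity on the shape of $\Lambda$. Squaring the terms of (7) shows that $\Lambda_{\tau^2}(2k_Q,2k_P)\le\Lambda_\tau(k_Q,k_P)$. So the different confidence levels in Theorems 2 and 5(i) can be absorbed into constant factors on the sample sizes.

## 6 Final Remarks

Several questions remain.

*Optimality for a Given Class.* Theorem 5(i) chooses the class and the loss, and does not address fast rates under BCC. We do not claim that the ranked modulus is optimal for every fixed class.

*Choice of Ranking.* The learner adapts to every initial segment of one ranking. With several sources there are several natural rankings, and we have not studied how to choose among them.

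*Constants and Computation.* We have not optimized $K$. For default scores and losses in $[0,1]$, Step 1 solves $O(1+1/\gamma)$ constrained ERM problems. It would be useful to know whether logarithmically many suffice.

## A Construction of Referees

This appendix proves Proposition 1. A bar denotes an average over $n$ independent copies, and $u=x/n$ for a confidence parameter $x>0$.

### A.1 Bounded Losses

For $|Z|\le1$ and $v=\mathbb EZ^2$, Bernstein's inequality gives
$$|\bar Z-\mathbb EZ|\le\sqrt{2vu}+u\quad\text{with probability at least }1-2e^{-x}.\tag{9}$$
Apply this to $Z=\ell_h-\ell_{h'}$ and use (1). With the same probability,
$$\bar Z\le\mathcal E_Q(h)-\mathcal E_Q(h')+\max\{\mathcal E_Q(h),\mathcal E_Q(h')\}+C\psi_Q(u)\le2\mathcal E_Q(h)+C\psi_Q(u).\tag{10}$$
Here and below we absorb $u$ into $\psi_Q(u)$. This is valid when $\psi_Q(u)\le1$, and otherwise the bounds involving $\psi_Q$ are trivial.

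**One comparison.** Fix $g,f$ and let $Z=\ell_g-\ell_f$ and $\hat v=\overline{Z^2}$. Apply (9) to both $Z$ and $Z^2$. With probability at least $1-4e^{-x}$, we get $|\hat v-v|\le v/2+2u$, and hence
$$|\bar Z-\mathbb EZ|\le\omega\le3\sqrt{vu}+7u,\qquad\text{where }\omega=2\sqrt{\hat vu}+4u.$$
Let $D(g,f)=f$ if $\bar Z>\omega$, and $D(g,f)=g$ otherwise.

If $f$ is returned, then $\mathcal E_Q(f)\le\mathcal E_Q(g)$. If $g$ is returned, then $\mathbb EZ\le2\omega$, so by (1),
$$\mathcal E_Q(g)-\mathcal E_Q(f)\le\tfrac12\max\{\mathcal E_Q(g),\mathcal E_Q(f)\}+C\psi_Q(u).$$
In either case,
$$\mathcal E_Q(D(g,f))\le\min\{\mathcal E_Q(g),\ 2\mathcal E_Q(f)+C\psi_Q(u)\}.\tag{11}$$

**Part (a).** Take $\gamma=\sigma=C\psi_Q(L/m)$ with $C$ large. Then (R1) follows from (10) with $x=\log(2^{k+1}/\tau)\le2kL$.

For (R2), cut the test sample into disjoint blocks of sizes $m_j=\lfloor m2^{-j/2}/4\rfloor$. This is possible since $\sum_j2^{-j/2}<4$. Let $D_j$ be the comparison above on block $j$, with $x_j=\log(2^{j+4}/\tau)$. Its inputs are independent of that block, and the failure probabilities sum to at most $\tau$. If $m_j\ge1$, then
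$$u_j=x_j/m_j\le C(j+1)2^{j/2}L/m\le C2^{3j/4}L/m,\tag{12}$$
so the last term of (11) is at most $2^j\gamma$. If $m_j=0$, let $D_j$ return its first argument. This suffices because then $2^j\gamma\ge1$.

**Part (b).** Take $\gamma=1/m$. Let every $D_j$ use the whole test sample, with $x=\log(4(J+2)^2/\tau)$. This referee does not use the BCC parameters.

Let $\sigma$ be $C\psi_Q(\log(m/\tau)/m)$ rounded up to a multiple of $\gamma$. A union bound in (11) over all pairs from the $J+2$ fixed hypotheses gives (R2). If $\sigma\ge1$, then (R1) is trivial. Otherwise $\gamma/\sigma\ge1/m$, and (R1) follows from (10) with $x=\log(2^{k+1}m/\tau)$.

### A.2 Gaussian Linear Regression

For a centered Gaussian variable $G$, Laurent and Massart (2000, Lemma 1) give
$$\big|\overline{G^2}-\mathbb EG^2\big|\le(2\sqrt u+2u)\,\mathbb EG^2\quad\text{with probability at least }1-2e^{-x}.\tag{13}$$

Write $v_i=h(X_i)-w_Q^\top X_i$, so that $m(\hat R_S(h)-\hat R_S(w_Q))=\sum_i(v_i^2-2\xi_iv_i)$. For every real $\theta$,
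$$\mathbb E\exp\Big(\sum_i(\theta\xi_iv_i-\theta^2v_i^2/2)\Big)=1.$$
Apply Markov's inequality with $\theta=1$ for $h'$, and with $\theta=-1/2$ for $h$. Together with (13), this gives with probability at least $1-4e^{-x}$
$$\hat R_S(h)-\hat R_S(h')\le\tfrac32\overline{v^2}+6u\le\tfrac32\mathcal E_Q(h)\big(\tfrac43+5u\big)+6u\le2\mathcal E_Q(h)+66u,$$
whenever $\mathcal E_Q(h)\le8$. This proves (R1) for $\gamma=\sigma=CL/m$.

For a comparison, write $Z=\ell_g-\ell_f=UW$, where $U=g(X)-f(X)$ and $W=g(X)+f(X)-2Y$. We may assume $g\ne f$. These variables are centered and jointly Gaussian. With $a=\max\{\mathcal E_Q(g),\mathcal E_Q(f)\}$, they satisfy $\|U\|_2^2\le4a$ and $\|W\|_2^2\le4(a+1)$.

Apply (13) to $U$, to $W$, and to $U/\|U\|_2\pm W/\|W\|_2$. For $u\le1/64$, with probability at least $1-8e^{-x}$,
$$|\bar Z-\mathbb EZ|\le4\sqrt u\,\|U\|_2\|W\|_2\le\omega\le48\sqrt{ua(a+1)},\qquad\text{where }\omega=8\sqrt{u\,\overline{U^2}\,\overline{W^2}}.$$
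For $u\le c$ we have $2\omega\le a/2+Cu$. The comparison with this threshold therefore satisfies (11), with $u$ in place of $\psi_Q(u)$.

Now use the blocks and values $x_j$ of part (a). Since $2^J\le Cm/L$ and $m\ge CL$, all blocks are nonempty. By (12), $u_j\le C(L/m)^{1/4}\le c$ for every $j$. So (R2) follows as before. ∎

## B Upper Bounds for Regression

### B.1 Proof of Theorem 3

We use two standard facts, each holding with probability at least $1-\tau/2$.

(F1) The second-moment matrix of $n\ge C(d+L)$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\frac34\Sigma\preceq\hat\Sigma\preceq2\Sigma$ (Davidson and Szarek, 2001).

(F2) A centered Gaussian vector with covariance at most $\Gamma$ has squared norm at most $C(\operatorname{tr}\Gamma+L\|\Gamma\|_{\rm op})$ (Laurent and Massart, 2000).

For a sample of size $n$ from $\mu$, let $\zeta=\frac1n\sum_i\xi_iX_i$. Given the design, $\zeta\sim\mathcal N(0,\hat\Sigma/n)$, and
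$$\hat R(w)-\hat R(w_\mu)=\|w-w_\mu\|_{\hat\Sigma}^2-2\zeta^\top(w-w_\mu).$$
Let $\lambda$ attain the minimum in the theorem, and let $r$ be its value. The choice $\lambda=0$ shows that $r\le(d+L)/n_Q$. Put $\kappa=\lambda n_P/n_Q$ and $N=\Sigma_Q+\kappa\Sigma_P=M_\lambda/n_Q$. Assume (F1) for the source sample.

*Case 1: $n_Q\|T_\lambda\|_{\rm op}\ge1/2$.* Here $\sigma\le Cr$. Let $w_0$ minimize $\Phi(w)=\mathcal E_Q(w)+\kappa\phi(w)$, and let $\hat N=\Sigma_Q+\kappa\hat\Sigma_P\succeq N/2$. Then
$$w_0=\tilde w+\kappa\hat N^{-1}\zeta_P,$$
where $\tilde w$ minimizes $\mathcal E_Q(w)+\kappa\|w-w_P\|_{\hat\Sigma_P}^2$. By (F1), $\mathcal E_Q(\tilde w)\le2b_\lambda$. The second term has covariance
$$\kappa^2\hat N^{-1}\hat\Sigma_P\hat N^{-1}/n_P\preceq\lambda\hat N^{-1}/n_Q\preceq2M_\lambda^{-1}.$$
So (F2) gives $\mathcal E_Q(w_0)\le Cr$. Fix a source sample for which this holds.

Since $\Phi$ is quadratic with minimizer $w_0$, every $w\in V(w_0)$ satisfies
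$$\tfrac12\|w-w_0\|_N^2\le\|w-w_0\|_{\hat N}^2=\Phi(w)-\Phi(w_0)\le\mathcal E_Q(w).$$

Now draw $S\sim Q^m$. Under (F1), the vector $N^{-1/2}\zeta_S$ has covariance at most $6M_\lambda^{-1/2}\Sigma_QM_\lambda^{-1/2}$, which has the same eigenvalues as $6T_\lambda$. So (F2) gives $\|\zeta_S\|_{N^{-1}}^2\le Cr$. Hence, with probability at least $1-\tau$, all $w\in V(w_0)$ satisfy
$$\hat R_S(w)-\hat R_S(w_0)\ge\tfrac34\mathcal E_Q(w)-2\mathcal E_Q(w_0)-2\|\zeta_S\|_{N^{-1}}\sqrt{2\mathcal E_Q(w)}\ge\tfrac12\mathcal E_Q(w)-Cr.$$
Thus a constant multiple of $r$ is a local rate at $w_0$ that is at least $\sigma$. It is at most $1$ by the assumption on $n_Q$. Apply Theorem 1(ii).

*Case 2: $n_Q\|T_\lambda\|_{\rm op}<1/2$.* Here $n_Q\Sigma_Q\preceq M_\lambda/2$. It follows that $\Sigma_Q\preceq\kappa\Sigma_P$ and $M_\lambda\preceq2n_P\Sigma_P$.

For every $w$, we then have $\mathcal E_Q(w_P)\le2\mathcal E_Q(w)+2\kappa\mathcal E_P(w)$. So $\mathcal E_Q(w_P)\le2b_\lambda$. Moreover $h_\infty=w_P+\hat\Sigma_P^{-1}\zeta_P$, and the second term has covariance $\hat\Sigma_P^{-1}/n_P\preceq3M_\lambda^{-1}$. So (F2) gives $\mathcal E_Q(h_\infty)\le Cr$. Apply Theorem 1(i). ∎

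### B.2 Proof of Theorem 4

For any $[0,1]$-valued $q$, write $\mathcal E_\mu(q)=\mathbb E_\mu(q-\eta_\mu)^2$. The variable $\ell_q-\ell_{\eta_\mu}$ has mean $\mathcal E_\mu(q)$ and second moment at most $4\mathcal E_\mu(q)$. Apply (9) with $x=L_i+L+\log4$ and take a union bound. With probability at least $1-\tau$,
$$\big|\hat R_S(q_i)-\hat R_S(\eta_\mu)-\mathcal E_\mu(q_i)\big|\le\tfrac12\mathcal E_\mu(q_i)+10(L_i+L)/n$$
for all $i$, and the same holds for $h_0$ with $L_i$ replaced by $0$.

By the triangle inequality,
$$\mathcal E_\mu(h)\le\tfrac32\mathcal E_\mu(q_i)+3\|h-q_i\|_\infty^2\quad\text{and}\quad\mathcal E_\mu(q_i)\le2\mathcal E_\mu(h)+2\|h-q_i\|_\infty^2.$$
So on this event, for all $h\in\mathcal H$,
$$\tfrac13\mathcal E_\mu(h)\le F_S(h)-\hat R_S(\eta_\mu)\le3\mathcal E_\mu(h)+C\rho_n(h).\tag{14}$$

Put $r_\mu=\mathcal E_\mu(h_0)+\rho_{n_\mu}(h_0)$. Under $P$, (14) gives $V(h_0)\subset\mathcal H_P(Cr_P)$.

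Under $Q$, we also have $|\hat R_S(h_0)-\hat R_S(\eta_Q)|\le Cr_Q$. So (14) gives
$$F_S(h_0)\le\hat R_S(h_0)+Cr_Q\quad\text{and}\quad\mathcal E_Q(h)\le3\big(F_S(h)-\hat R_S(h_0)\big)+Cr_Q.$$
Thus $Cr_Q$ is a local rate at $h_0$. For large $C$ it is at least $\sigma$, because $r_Q\ge L/n_Q$.

Theorem 1 now bounds $\mathcal E_Q(\hat h)$ by the supremum of $\mathcal E_Q$ over $\mathcal H_Q(Cr_Q)\cap\mathcal H_P(Cr_P)$. This is at most $\delta(Cr_Q,Cr_P)$, since $\mathcal E_P(h;\mathcal H_0)\le\mathcal E_P(h)$ for every nonempty $\mathcal H_0\subset\mathcal H$. ∎

## C Proof of Theorem 5

**Part (i).** The last step is a permutation argument of the kind used for bandits (Simchowitz et al., 2017; Garivier et al., 2019).

Let $r=\Lambda_\tau(11n_Q,11n_P)$. We may assume $r>0$. Let $I=\{h:\mathcal E_Q(h)\ge r\}$, and let $h_0$ minimize $R_P$ over $\mathcal H\setminus I$. For $h\in I$, put $a_h=\mathcal E_Q(h)$ and $b_h=R_P(h)-R_P(h_0)$. Since (7) fails just below $r$,
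$$\sum_{h\in I}\exp\big(-11n_Qa_h^2-11n_P[b_h]_+^2\big)>\tau.$$
Call $h\in I$ a *record* if it minimizes $R_P$ over $\mathcal H_Q(a_h)$. Either the records or the non-records contribute more than $\tau/2$ to the sum. Let $I^*$ be such a set.

*Construction.* Let $\mathcal I$ consist of $I^*$, all the records, and a new index $0$. Set $a_0=b'_0=0$. Set $b'_h=[b_h]_+$ for $h\in I^*$, and $b'_h=b_h$ for the remaining indices.

Let $\mathcal X$ be a single point, and let the labels be the subsets of $\mathcal I$. A prediction has loss $0$ if it is a singleton contained in $Y$, and loss $1$ otherwise. The hypotheses are the singletons. Each index $i$ is left out of $Y$ independently, with probability $1/2+a_i$ under the target and $1/2+b'_i$ under the source. The family consists of all relabelings of this pair by permutations of $\mathcal I$.

*The counting modulus does not increase.* Fix $\rho\ge0$ and $h\in\mathcal I$ with $a_h>\rho$. We claim that
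$$\big[b'_h-\min\{b'_i:a_i\le\rho\}\big]_+\ge\big[\mathcal E_P(h;\mathcal H_Q(\rho))\big]_+.$$
This suffices, since each term of (7) for the new problem is then at most the corresponding term for the original one.

If $h$ is a record, the right side is zero. Otherwise $I^*$ consists of the non-records, so $b'_i=b_i$ for every record $i$. Let $g$ minimize $R_P$ over $\mathcal H_Q(\rho)$. If $g\in I$, it is a record with $a_g\le\rho$. If $g\notin I$, then $R_P(g)-R_P(h_0)\ge0=b'_0$. In both cases
$$\min\{b'_i:a_i\le\rho\}\le R_P(g)-R_P(h_0).$$
Since $b'_h\ge b_h$, the claim follows.

*The optimum is hard to find.* Apply a uniformly random permutation to the data, run the learner, and undo the permutation. This does not increase its worst-case failure probability, so we may assume that the learner is equivariant.

Let $\Pi_0$ be the law of both samples under the original labeling, and let $\Pi_i$ be their law after exchanging $0$ and $i$. Let $p_i$ be the probability of outputting $\{i\}$ under $\Pi_0$. By equivariance, the learner outputs $\{0\}$ with probability $p_i$ under $\Pi_i$.

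For $p,q\in[1/4,3/4]$, we have $1+\chi^2(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\exp(16(p-q)^2/3)$. The exchange changes two coordinates of each observation. So by the Cauchy–Schwarz inequality,
$$p_0^2\le p_i\big(1+\chi^2(\Pi_0\,\|\,\Pi_i)\big)\le p_i\exp\big(11n_Qa_i^2+11n_P(b'_i)^2\big).$$
Summing the resulting lower bounds on $p_i$ over $i\in I^*$ gives $1-p_0\ge p_0^2\tau/2$. Hence $1-p_0\ge\tau/8$. Every output other than $\{0\}$ has target excess risk at least $r$, which proves (i).

**Part (ii).** Projecting the output onto the linear functions in $L_2(Q_X)$ does not increase its excess risk, so we may assume it is linear. Draw the common parameter from $\mathcal N(0,M_1^{-1})$.

The posterior is Gaussian with precision $M_1+n_Q\hat\Sigma_Q+n_P\hat\Sigma_P$. By (F1), this is at most $3M_1$ with probability at least $1/2$. On that event, Anderson's inequality shows that the posterior law of $\mathcal E_Q(\hat h)$ stochastically dominates $\|G\|^2$, for a centered Gaussian vector $G$ with covariance at least $T_1/3$.

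Since $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$, the Paley–Zygmund inequality gives $\|G\|^2\ge\operatorname{tr}T_1/6$ with probability at least $1/12$. The event in (ii) thus has probability at least $1/24$ on average over the prior, and hence for some parameter. ∎
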